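# In Congestion Games with Few Strategies, Taxes Beat the Poisson Ratio for Doubling Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For atomic congestion games with a non-decreasing, semi-convex resource cost $\ell$, Paccagnan and Gairing showed that the minimum social cost is NP-hard to approximate below a Poisson ratio $\rho_\ell$, and that taxes attain $\rho_\ell+\varepsilon$. We sharpen both theorems in terms of the number $q$ of explicitly listed strategies per agent. The answer depends on whether $\ell$ is *doubling*, that is, whether $\ell(2x)/\ell(x)$ is bounded.

If $\ell$ is not doubling, every factor below $\rho_\ell$ is NP-hard with only two strategies per agent. If $\ell$ is doubling and not constant, efficiently computable taxes attain $\rho_\ell-\Omega(1/q)$. No taxes improve on this order for mixed equilibria, and the factor $\rho_\ell-O(\ln q/q)$ is Unique-Games-hard. For affine costs, the optimal mixed price of anarchy under taxes is exactly $2-1/q$. For degree-$d$ polynomials with non-negative coefficients, the Bell number $\mathcal B(d+1)$ improves to $\min\{q^d,\mathcal B(d+1)\}+\varepsilon$. Under the Unique Games Conjecture, this is optimal up to a power $1-o(1)$ as $d+q\to\infty$.

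## 1. Introduction

In the congestion games of Rosenthal (1973), agents choose sets of resources, and a resource becomes more expensive as more agents use it. A planner who wants to minimize the total cost can either compute an allocation and impose it, or levy taxes and let the agents settle at an equilibrium. Paccagnan and Gairing (2021) proved that, for a planner limited to polynomial time, the two options have the same worst-case performance. When every resource has a non-decreasing, semi-convex cost $\ell$, the best factor for either is

$$\rho_\ell=\sup_{k\in\mathbb N}\frac{\mathbb E_{P\sim\mathrm{Poi}(k)}[P\ell(P)]}{k\ell(k)}.$$

In their hard instances, the strategies of an agent are the labels of a Label Cover instance. The number of labels grows without bound as the factor approaches $\rho_\ell$. In many applications, however, an agent chooses among a few routes or a few machines. This raises a question: *how many strategies does the Poisson barrier need, and can taxes do better when there are fewer?*

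We give an answer for every cost function covered by their hardness theorem:

> *If the cost is not doubling, two strategies already produce the full barrier. If it is doubling and not constant, no fixed number $q$ of strategies does, and taxes beat the barrier by $\Theta(1/q)$.*

#### Significance and comparison with existing results

The table compares our bounds with those of Paccagnan and Gairing (2021). We know of no better earlier bounds for games with $q$ strategies per agent. Entries marked † assume the Unique Games Conjecture.

| Resource costs | Earlier taxes | Our taxes | Our lower bounds |
|---|---|---|---|
| not doubling | $\rho_\ell+\varepsilon$ | unchanged | NP-hard below $\rho_\ell$ with $q=2$ |
| doubling, not constant | $\rho_\ell+\varepsilon$ | $\rho_\ell-\Omega(1/q)$ | taxes: $\rho_\ell-O(1/q)$; algorithms†: $\rho_\ell-O(\ln q/q)$ |
| affine | $2$ | $2-1/q$ | taxes: $2-1/q$ |
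| degree $d$ | $\mathcal B(d+1)+\varepsilon$ | $\min\{q^d,\mathcal B(d+1)\}+\varepsilon$ | algorithms†: $\min\{q^d,\mathcal B(d+1)\}^{1-o(1)}$ |

With two strategies per agent, the guarantee falls from $2$ to $3/2$ for affine costs, and from $52$ to $16+\varepsilon$ for quartic costs.

### 1.1 Congestion game model and taxation mechanisms

There are $N$ agents and a set $\mathcal R$ of resources. Agent $i$ has an explicit list $\mathcal A_i$ of strategies, each a non-empty subset of $\mathcal R$. For $q\ge2$, a *$q$-strategy game* is one with $|\mathcal A_i|\le q$ for all $i$.

In an allocation $a=(a_1,\dots,a_N)$, the load $|a|_r$ is the number of agents using $r$, and each of them incurs $\ell_r(|a|_r)$. Put $c_r(x)=x\ell_r(x)$ and $c_r(0)=0$. The social cost is

$$\mathrm{SC}(a)=\sum_{r\in\mathcal R}c_r(|a|_r).$$

We write $\mathrm{OPT}$ for its minimum and MinSC for the problem of finding it.

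A game *on $q$ identical machines* has $\mathcal R=\mathcal D\times[q]$ for a set $\mathcal D$ of resource types. Agent $i$ needs the types in some $D_i\subseteq\mathcal D$, picks a machine $m$, and uses $D_i\times\{m\}$. With a single type, this is the game on $q$ parallel links.

**Taxation mechanisms.** A taxation mechanism maps a game to functions $\tau_r:\mathbb N\to\mathbb R_{\ge0}$. Agent $i$ then minimizes $C_i(a)=\sum_{r\in a_i}(\ell_r+\tau_r)(|a|_r)$. Taxes do not count towards the social cost. They are *flat* if every $\tau_r$ is constant.

The price of anarchy is the worst ratio between the expected social cost of an equilibrium and $\mathrm{OPT}$. Our upper bounds hold for coarse correlated equilibria, and hence for correlated, mixed and pure ones. Our lower bounds on taxes use mixed Nash equilibria.

**Assumption 1.** The cost $\ell:\mathbb N\to\mathbb R_{>0}$ is non-decreasing, and $c(x)=x\ell(x)$ is convex.

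We call $\ell$ *$K$-doubling* if $\ell(2x)\le K\ell(x)$ for all $x$, and *doubling* if this holds for some $K$. Affine and polynomial costs always have non-negative coefficients, so degree-$d$ polynomials are $2^d$-doubling. The costs $e^x$ and $x^{\ln x}$ are not doubling. In algorithmic statements, $\ell_r(x)$ is rational and computable in time polynomial in $x$ and the input size.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\Delta g(x)=g(x+1)-g(x)$. The piecewise linear interpolation of $c$ is $\bar c$. The function $p(v)=\mathbb E\,c(\mathrm{Poi}(v))$, when finite, has $p'(v)=\mathbb E\,\Delta c(\mathrm{Poi}(v))$ and $p''(v)=\mathbb E\,\Delta^2c(\mathrm{Poi}(v))\ge0$.

*UG-hard* means NP-hard provided the Unique Games Conjecture of Khot (2002) holds. A proof of the conjecture appears in a recent preprint (OpenAI 2026). Given that theorem, UG-hard can be read as NP-hard throughout.

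### 1.2 Our contributions

**Inapproximability with few strategies.** Our first theorem strengthens Theorem 1 of Paccagnan and Gairing (2021) by bounding the number of strategies.

**Theorem 1.** *Let $\ell$ satisfy Assumption 1, and let all resources have cost $\ell$.*

*(a) If $\ell$ is not doubling, MinSC in two-strategy games is NP-hard to approximate within any constant smaller than $\rho_\ell$. This includes the case $\rho_\ell=\infty$.*

*(b) If $\ell$ is doubling, there is a constant $C_\ell$ such that, for every $q\ge2$, MinSC on $q$ identical machines is UG-hard to approximate within any factor smaller than $\rho_\ell-C_\ell\ln q/q$.*

For (a), a cost that is not doubling can enforce a budget at negligible expense, and the budget turns many binary choices into one choice among many. For (b), we show that all low-order moments of the loads in a long-code reduction are nearly Poisson.

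**Taxes below the Poisson ratio.** Our second theorem replaces the term $+\varepsilon$ in their Theorem 2 by a negative term of optimal order.

**Theorem 2.** *(a) Let $\mathscr L$ be a set of $K$-doubling costs satisfying Assumption 1, with $\rho=\sup_{\ell\in\mathscr L}\rho_\ell>1$. There are $\gamma=\gamma(K,\rho)>0$ and a polynomial time taxation mechanism whose price of anarchy is at most $\rho-\gamma/q$ on $q$-strategy games with costs in $\mathscr L$.*

*(b) For every doubling $\ell$ satisfying Assumption 1, there is $C'_\ell$ such that every taxation mechanism, whatever its running time, has price of anarchy at least $\rho_\ell-C'_\ell/q$ on $q$ parallel links with cost $\ell$.*

For polynomial costs we obtain explicit bounds, and flat taxes suffice.

**Theorem 3.** *Consider $q$-strategy games.*

*(a) For affine costs, flat taxes with price of anarchy at most $2-1/q$ can be computed in polynomial time. No taxation mechanism does better.*

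*(b) For polynomial costs of degree at most $d$ and any $\varepsilon>0$, flat taxes with price of anarchy at most $q^d+\varepsilon$ can be computed in polynomial time. No taxation mechanism does better than $q^{d+1-q}$.*

The analysis of Paccagnan and Gairing charges a deviating agent as a newcomer on every resource. This overcharges her when the random deviation is the strategy she already plays. The saving is of no immediate use, because an equilibrium may use only strategies that the deviation rarely draws. We add resource prices that make such strategies more expensive, so that the saving is available at every allocation.

**Polynomial time algorithms.** As Paccagnan and Gairing observed, a price of anarchy bound of this kind yields an algorithm with the same ratio. One computes a correlated equilibrium of polynomial support (Jiang and Leyton-Brown 2015) and returns its best allocation. For polynomial costs, the resulting ratio is nearly optimal for all relative sizes of $d$ and $q$.

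**Corollary 1.** *Let $d\ge1$, $q\ge2$ and $U=\min\{q^d,\mathcal B(d+1)\}$. In $q$-strategy games with polynomial costs of degree at most $d$, efficiently computable taxes attain $U+\varepsilon$. MinSC is UG-hard to approximate within $U^{1-o(1)}$, where $o(1)\to0$ as $d+q\to\infty$.*

The logarithm in Theorem 1(b) cannot be removed on identical machines. On that class it separates taxes from algorithms.

**Corollary 2.** *Consider $q$ identical machines with $\ell(x)=x$, and let $q\to\infty$. A randomized polynomial time algorithm attains $2-(2-o(1))\ln q/q$, and the factor $2-(2+o(1))\ln q/q$ is UG-hard. No taxation mechanism attains less than $2-1/q$.*

### 1.3 Related work

**Computational lower bounds.** After the results of Meyers and Schulz (2012) and Roughgarden (2014), the factor $\rho_\ell$ was established by Paccagnan and Gairing (2021). Fischer, Gairing and Paccagnan (2023) settled the weighted case. Neither of the last two papers gives a factor as a function of $q$.

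Our first reduction adapts the partition systems of Feige (1998) and his treatment of the budget in maximum coverage. Our second follows the long-code template of Khot et al. (2007), with the Gaussian bounds of Mossel (2010). Bhattiprolu, Guruswami and Lee (2015) used related tests for hypergraph coloring, and Sandeep (2021) connected balanced colorings to vector scheduling.

**Taxation mechanisms.** Caragiannis, Kaklamanis and Kanellopoulos (2010) derived flat taxes with ratio $2$ for affine costs from a quadratic program. Bilò and Vinci (2019) reached the Bell number for polynomials. We start from the tax functions of Paccagnan and Gairing and their version of the smoothness argument (Roughgarden 2015).

Multipliers of load constraints serve as tolls in nonatomic routing (Fleischer, Jain and Mahdian 2004). Our prices are also such multipliers, for an objective that spreads each agent over her strategies. Our lower bounds on taxes use the symmetry argument of Caragiannis et al. and Fischer et al.

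**Approximation algorithms.** Makarychev and Sviridenko (2018) obtain Poisson-type ratios by independent rounding. The algorithm in Corollary 2 is that of Frieze and Jerrum (1997). Theorem 3(b) can be seen as implementing, through prices, the folklore rounding at threshold $1/q$.

### 1.4 Roadmap

Section 2 proves Theorem 1 and the hardness claims in the corollaries. Section 3 proves Theorems 2 and 3 and completes the corollaries. Three technical lemmas are proved in the appendix.

## 2. Hardness of approximation

### 2.1 Background tools

#### 2.1.1 Label Cover

An instance consists of a bipartite graph $(L,R,E)$, alphabets $[\alpha]$ and $[\beta]$, and maps $\phi_e:[\alpha]\to[\beta]$. A labeling $l$ satisfies the edge $e=(w,u)$ if $\phi_e(l(w))=l(u)$. The *value* is the largest fraction of edges that a labeling satisfies.

**Proposition 1** (Arora et al. 1998, Raz 1998, Feige 1998). *For every $\delta>0$ there are $\alpha,\beta\ge2$ for which it is NP-hard to distinguish bi-regular instances of value $1$ from those of value at most $\delta$.*

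The Unique Games Conjecture asserts the same hardness for value at least $1-\delta$ against at most $\delta$, with $\alpha=\beta$ and all $\phi_e$ bijective. The graph may be taken regular on the right (Khot and Regev 2008).

In both reductions we first replace each left vertex by $M$ copies, for a large constant $M$. This preserves the value. A *star* is a right vertex $u$ with an ordered $h$-tuple of incident edges $e_i=(w_i,u)$. In a uniformly random star, the edges are independent given $u$. A star is *proper* if $w_1,\dots,w_h$ are distinct. At most a fraction $h^2/M$ of the stars are improper.

#### 2.1.2 Correlation bounds

Let $T$ be the operator that averages a function on $[q]^n$ after resampling each coordinate with probability $\nu$. Let $I_l(G)$ be the influence of coordinate $l$ on $TG$, that is, the expected variance of $TG$ along that coordinate. It is convex in $G$, and $\sum_lI_l(G)\le1/\nu$ when $0\le G\le1$.

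**Proposition 2.** *Let $(Y',Y)$ be finite-valued, with $Y$ uniform on $[q]$ and maximal correlation $\varrho$. Let $s,t\in(0,1)$ satisfy $\varrho^2\le st$, and let $\eta>0$. For all sufficiently small $\nu,\tau_0>0$ the following holds. If $(\mathbf Y',\mathbf Y)$ consists of any number of independent copies of $(Y',Y)$, and $H(\mathbf Y'),G(\mathbf Y)\in[0,1]$ with $\max_lI_l(G)\le\tau_0$, then*

$$(\mathbb EH)^{\frac1{1-s}}(\mathbb EG)^{\frac1{1-t}}-\eta\ \le\ \mathbb E[HG]\ \le\ (\mathbb EH)^{\frac1{1+s}}(\mathbb EG)^{\frac1{1+t}}+\eta.$$

*Proof.* Theorem 1.14 and Proposition 1.15 of Mossel (2010) apply when one of the two functions has small influences. Up to $\eta/2$, they place $\mathbb E[H\cdot TG]$ between two probabilities that a pair of $\varrho$-correlated Gaussians lands in half-lines of measures $\mathbb EH$ and $\mathbb EG$. For such a pair and non-negative $g,g'$, reverse and forward hypercontractivity (Borell 1982, Nelson 1973) give

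$$\|g\|_{1-s}\|g'\|_{1-t}\le\mathbb E[gg']\le\|g\|_{1+s}\|g'\|_{1+t}.$$

Conditioning on $\mathbf Y'$ keeps the parts of different degrees orthogonal and contracts the degree-$j$ part by $\varrho^j$. Replacing $TG$ by $G$ therefore costs at most $\max_j\nu j\varrho^j\le\nu/(1-\varrho)$. ∎

#### 2.1.3 Doubling costs

The next two lemmas are proved in Appendix A.1. In both, $\ell$ is $K$-doubling and satisfies Assumption 1.

**Lemma 1.** *Let $D=\log_2(2K)$.*

*(i) $\bar c(tv)\le2Kt^D\bar c(v)$ for $t\ge1$ and $v\ge0$.*

*(ii) Every subgradient $\sigma$ of $\bar c$ at $v>0$ satisfies $\ell(1)\le\sigma\le2K\bar c(v)/v$.*

*(iii) $p(v)\le(1+C_K/\sqrt v)\,\bar c(v)$ for $v\ge1$, where $C_K$ depends only on $K$.*

By (iii), $\rho_\ell$ is finite and equals $p(k)/c(k)$ for some $k\in\mathbb N$.

**Lemma 2.** *Let $\lambda_0\ge1$, $0\le\lambda\le\lambda_0$ and $1/h\le\xi\le1$. Suppose a random variable $Z\in\{0,\dots,h\}$ satisfies*

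$$\Big|\mathbb E\tbinom Zj-\frac{\lambda^j}{j!}\Big|\le\xi j^2\frac{\lambda_0^j}{j!}\qquad\text{for }1\le j\le h^{1/4}.$$

*Then $|\mathbb E\,c(Z)-p(\lambda)|\le C\xi$, where $C$ depends only on $\ell$ and $\lambda_0$.*

### 2.2 Reduction for costs that are not doubling

We prove Theorem 1(a). Fix a target factor $\rho_0<\rho_\ell$.

*Choice of parameters.* We choose the following constants in order.

1. By Fatou's lemma there are integers $k<h$ such that $\psi(n)=\mathbb E\,c(\mathrm{Bin}(n,k/h))$ has $\psi(h)>\rho_0c(k)$. The sequence $\psi$ is increasing and convex, so it lies above the line $\psi_0(n)=\psi(h)+(n-h)\Delta\psi(h)$.
2. Take $\eta\in(0,1)$ with $\psi(h)-(h\Delta\psi(h)+2)\eta>(1+\eta)\rho_0c(k)$.
3. As $\ell$ is unbounded, there is $n_0\ge h$ with $\bar c(nk/h)\ge\psi_0(n)$ for all $n>n_0$.
4. Take $\delta$ with $h^2n_0^2\delta\,\psi_0(n_0)\le\eta$, and take $\alpha,\beta$ from Proposition 1.
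5. With $\Gamma=2\psi(h)/(\eta c(k))$, take $t\in\mathbb N$ such that
$$\bar c\big(t(\alpha-1+\eta)\big)\ge\Gamma\,c\big(t(\alpha-1)\big).\tag{1}$$
6. Take $M$ to be a multiple of $t$ with $h^2\psi_0(h\alpha)/M\le\eta$.

To see that step 5 is possible, suppose (1) fails for every $t$, and put $\eta'=\eta/(\alpha-1)$. For large real $x$, the largest multiple $x'\le x$ of $\alpha-1$ satisfies $(1+\eta')x'\ge(1+\eta'/2)x$. Hence $\bar c((1+\eta'/2)x)\le\Gamma\bar c(x)$. Iterating a fixed number of times bounds $c(2x)/c(x)$, a contradiction.

*Construction of the game.* There is a *main resource* for each star and each tuple $\omega=(\omega_1,\dots,\omega_\beta)$ of $k$-subsets of $[h]$. We split $L$ into groups of $t$ vertices and give each group a *budget resource*.

There is an agent for each pair $(w,l)\in L\times[\alpha]$, with two strategies:

- *On* consists of the main resources for which some index $i$ has $w_i=w$ and $i\in\omega_{\phi_{e_i}(l)}$.
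- *Off* consists of the budget resource of the group of $w$.

Let $A$ be $c(k)$ times the number of main resources. Let $B$ be $c(t(\alpha-1))$ times the number of budget resources. We replicate the resources of each kind equally often, so that $\eta A/2\le B\le\eta A$. Polynomially many copies suffice.

#### 2.2.1 Completeness

Given a labeling that satisfies all edges, switch on exactly the agents $(w,l(w))$. A main resource at $u$ is then used only by agents at the vertices $w_i$ with $i\in\omega_{l(u)}$, so its load is at most $k$. Each budget resource has load $t(\alpha-1)$. Thus $\mathrm{OPT}\le A+B\le(1+\eta)A$.

#### 2.2.2 Soundness

Let the value be at most $\delta$, and fix an allocation. Let $S_w$ be the set of labels $l$ for which $(w,l)$ is on, and let $\bar s$ be the average of $|S_w|$.

If $\bar s\le1-\eta$, the budget resources have average load at least $t(\alpha-1+\eta)$. By convexity and (1), they cost at least $\Gamma B\ge A\psi(h)/c(k)$.

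Now let $\bar s>1-\eta$. For a star, put $n=\sum_i|S_{w_i}|$. On a proper star, the load of the resource with a uniformly random $\omega$ is

$$Z=\sum_{i=1}^h\sum_{l\in S_{w_i}}\mathbf 1[i\in\omega_{\phi_{e_i}(l)}].$$

We have $\mathbb E\,c(Z)\ge\psi_0(n)$ in two cases.

- If $n>n_0$, this follows from $\mathbb EZ=nk/h$ and Jensen's inequality.
- If the sets $\phi_{e_i}(S_{w_i})$ are pairwise disjoint, then $Z=\sum_jm_jY_j$, with independent Bernoulli$(k/h)$ variables $Y_j$ and $\sum_jm_j=n$. By Jensen's inequality, replacing $m_jY_j$ by a sum of $m_j$ independent copies of $Y_j$ cannot increase the expected cost. So $\mathbb E\,c(Z)\ge\psi(n)$.

The remaining proper stars form a fraction at most $h^2n_0^2\delta$ of all stars. To see this, give each $w$ a uniform label from $S_w$, or any label if $S_w$ is empty. In each remaining star, two of the edges project to the same label with probability at least $n_0^{-2}$. But under a fixed left labeling, two independent edges at a random $u$ agree with probability at most $\delta$, since $u$ could take the most frequent projected label. A union bound over the pairs of edges proves the claim.

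The average of $n$ over all stars is $h\bar s$. By steps 4 and 6, the average cost of a main resource is therefore at least

$$\psi_0(h\bar s)-2\eta\ \ge\ \psi(h)-(h\Delta\psi(h)+2)\eta.$$

For either range of $\bar s$, step 2 gives $\mathrm{SC}>\rho_0(1+\eta)A$. This proves Theorem 1(a). ∎

### 2.3 Reduction for doubling costs

Fix $q\ge2$ and $k\ge1$, and put $h=kq$. We start from a Unique Games instance. The error $\eta>0$ is chosen small in terms of $h$ and $\ell$, and then $\delta$ and $1/M$ are chosen small in terms of $\eta$.

*Construction of the game.* There are $q$ machines, and an agent for each pair $(w,x)\in L\times[q]^\alpha$. Call a matrix $X\in[q]^{h\times\alpha}$ *balanced* if every symbol occurs exactly $k$ times in every column. Denote its rows by $X^1,\dots,X^h$.

There is a resource type for each star and each balanced $X$. It is needed by the agents $(w_i,X^i\circ\phi_{e_i})$ for $i\in[h]$, where $(x\circ\phi)_l=x_{\phi(l)}$.

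#### 2.3.1 Completeness

Given a labeling that satisfies a fraction $1-\delta$ of the edges, send agent $(w,x)$ to machine $x_{l(w)}$. If all edges of a star are satisfied, its $i$-th agent goes to machine $X^i_{l(u)}$, so all its loads are at most $k$. The average cost of a resource is at most $c(k)+h\delta c(h)$.

#### 2.3.2 Soundness

Let the value be at most $\delta$, and fix an allocation. Let $F_{w,m}(x)$ indicate that agent $(w,x)$ uses machine $m$. Put

$$G_{u,m}(x)=\mathbb E_{e=(w,u)}F_{w,m}(x\circ\phi_e),\qquad \mu_{u,m}=\mathbb E\,G_{u,m},$$

so that $\sum_m\mu_{u,m}=1$.

Fix $u$ and $m$, and drop them from the notation. For a random star at $u$ and a random balanced $X$, let $Z=\sum_iF_{w_i,m}(X^i\circ\phi_{e_i})$. On a proper star, $Z$ is the load of the corresponding resource. The edges are independent and the rows are exchangeable, so

$$\mathbb E\tbinom Zj=\tbinom hjQ_j,\qquad\text{where } Q_j=\mathbb E\prod_{i\le j}G(X^i).$$

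**Lemma 3.** *Let $\kappa_j=j(j-1)/(h-j)$. If $\delta$ is small enough, all but a fraction $\eta$ of the right vertices satisfy, for every machine,*

$$Q_j\ge\mu^{j+\kappa_j}-\eta\quad(1\le j<h),\qquad Q_j\le\mu^{j-\kappa_j}+\eta\quad(1\le j\le h/2).\tag{2}$$

*Proof.* Take small $\nu,\tau_0$, and call $u$ *bad* if $I_l(G_{u,m})>\tau_0$ for some $l$ and $m$. Label a bad $u$ with such an $l$. By convexity, at least a fraction $\tau_0/2$ of its edges have $I_{\phi_e^{-1}(l)}(F_{w,m})\ge\tau_0/2$.

Label each $w$ with a random coordinate $l'$ for which $I_{l'}(F_{w,m})\ge\tau_0/2$ for some $m$, if there is one. There are at most $2q/(\nu\tau_0)$ such coordinates. Comparing with the value shows that at most a fraction $4q\delta/(\nu\tau_0^2)$ of the right vertices are bad.

Now suppose $u$ is not bad. Let $(Y_1,\dots,Y_h)$ be a random balanced column, and let $g:[q]\to\mathbb R$ have mean $0$ and variance $1$. Since $\sum_ig(Y_i)=0$, distinct terms have covariance $-1/(h-1)$, and

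$$\mathbb E[g(Y_{j+1})\mid Y_1,\dots,Y_j]=-\frac1{h-j}\sum_{i\le j}g(Y_i).$$

The right side has variance $j/((h-1)(h-j))$. This is therefore the squared maximal correlation between $(Y_1,\dots,Y_j)$ and $Y_{j+1}$.

For $j\le h-2$, apply Proposition 2 with $H=\prod_{i\le j}G(X^i)$, $s=1/(h-j)$ and $t=j/(h-1)$. Start from $Q_1=\mu$. By induction and uniform continuity, for small enough $\nu,\tau_0$ we get $\mu^{e_j}-\eta\le Q_j\le\mu^{e'_j}+\eta$. Here $e_1=e'_1=1$ and

$$e_{j+1}=\frac{e_j}{1-s}+\frac1{1-t},\qquad e'_{j+1}=\frac{e'_j}{1+s}+\frac1{1+t}.$$

The first recursion gives $e_j=j(h-1)/(h-j)=j+\kappa_j$. Since $e'_j\le e_j$,

$$e_{j+1}+e'_{j+1}\ge(1+s)e_j+(1-s)e'_j+2\ge e_j+e'_j+2.$$

Hence $e'_j\ge2j-e_j=j-\kappa_j$. ∎

*Proof of Theorem 1(b).* We may assume that $\ell$ is not constant and that $q$ is large, since otherwise the claim is vacuous for a suitable $C_\ell$. Choose $k$ with $p(k)=\rho_\ell c(k)$.

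Let $p_0(\lambda)=p(k)+p'(k)(\lambda-k)$ be the tangent to $p$ at $k$. The sequence $\Delta c$ is non-decreasing and not constant, so $p'(k)<\sup\Delta c$. Hence there is $\lambda_0\ge1$, depending only on $\ell$, such that $\bar c(\lambda)\ge p_0(\lambda)$ for $\lambda\ge\lambda_0$.

Take a vertex satisfying (2) and a machine, and put $\lambda=h\mu=\mathbb EZ$. We claim that

$$\mathbb E\,c(Z)\ge p_0(\lambda)-O(\ln h/h).\tag{3}$$

For $\lambda\ge\lambda_0$, this follows from Jensen's inequality.

Let $\lambda\le\lambda_0$ and $1\le j\le h^{1/4}$. For large $h$ we have $\kappa_j\le2j^2/h$, $h^{\kappa_j}\le2$ and $j-\kappa_j\ge1$. The function $\mu^{j-\kappa_j}\ln(1/\mu)$ increases on $(0,1/e)$, and $\mu\le\lambda_0/h$. The mean value theorem thus gives

$$|\mu^{j\pm\kappa_j}-\mu^j|\le\kappa_j\mu^{j-\kappa_j}\ln(1/\mu)\le4j^2\Big(\frac{\lambda_0}h\Big)^j\frac{\ln h}h.$$

Moreover,

$$\Big|\tbinom hj\mu^j-\frac{\lambda^j}{j!}\Big|\le\frac{j^2}h\cdot\frac{\lambda^j}{j!}.\tag{4}$$

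For small $\eta$, Lemma 2 therefore applies with $\xi=6\ln h/h$. Since $p\ge p_0$, this proves (3).

The average of $\lambda$ over the machines is $k$. So the average of $\mathbb E\,c(Z)$ over the machines is at least $p(k)-O(\ln q/q)$. The effect of the exceptional vertices and of the improper stars vanishes with $\eta$ and $1/M$. Dividing by the completeness bound gives the factor $\rho_\ell-O(\ln q/q)$. ∎

### 2.4 Hardness factor for polynomial resource costs

For $\ell(x)=x^d$, expand $c(x)=\sum_jS(d+1,j)\,j!\binom xj$, where $S$ denotes the Stirling numbers of the second kind. These coefficients are non-negative. By convexity, the average of $\mu^{j+\kappa_j}$ over the machines is at least $q^{-j-\kappa_j}$. So for every $q$ and $k$, with $h=kq$, the lower bound in (2) gives UG-hardness below

$$\mathcal H(d,q,k)=k^{-(d+1)}\sum_{j=1}^{\min\{d+1,\,h-1\}}S(d+1,j)\,\frac{h!}{(h-j)!}\,q^{-j-\kappa_j}.$$

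For $q\ge3$ we have $\mathcal H(1,q,1)=1+(1-1/q)q^{-2/(q-2)}=2-(2+o(1))\ln q/q$. This is the hardness claim in Corollary 2.

For Corollary 1, it suffices by passing to subsequences to treat three cases. We use $S(d+1,j)\ge j^{d+1-j}$.

- If $d$ is fixed and $q\to\infty$, then $\mathcal H(d,q,1)\to\mathcal B(d+1)$.
- If $q$ is fixed and $d\to\infty$, the term $j=h-1$ gives $\liminf\mathcal H(d,q,k)^{1/d}\ge q-1/k$, for every $k$.
- If both grow, take $k=1$ and $j=\lfloor\min\{q/2,\,d/\ln d\}\rfloor$. Then $q!/(q-j)!\ge(q/2)^j$. Also $q^{-\kappa_j}\ge j^{-2j}$, because $\kappa_j\le2j^2/q$ and $\ln q/q\le\ln j/j$. So $\ln\mathcal H\ge(d-4j)\ln j=(1-o(1))\,d\ln\min\{q,d\}$, whereas $\ln U\le(d+1)\ln\min\{q,d+1\}$.

In each case, $\sup_k\mathcal H(d,q,k)\ge U^{1-o(1)}$.

## 3. Taxes beat the Poisson ratio

For a mixed profile $y=(y_i)_i$, let $|y|_r=\sum_i\sum_{b\in\mathcal A_i:\,r\in b}y_i(b)$. Let $\mathcal V$ be the polytope of the vectors $|y|$. For a vector $z$ indexed by resources and a strategy $b$, write $z(b)=\sum_{r\in b}z_r$.

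### 3.1 Prices for rarely drawn strategies

**Lemma 4.** *Let $v\in\mathcal V$, weights $W(b)\ge0$ and $\theta\in(0,1]$ be rational. In polynomial time one can find a profile $y$ with $|y|\le v$ and prices $\pi\ge0$ such that each $y_i$ is supported on minimizers, over $\mathcal A_i$, of*

$$b\mapsto\pi(b)+W(b)\min\{y_i(b),\theta\}.$$

*Proof.* Let $\chi(z)=\int_0^z\min\{t,\theta\}\,dt$. Minimize $\sum_{i,b}W(b)\chi(y_i(b))$ over the profiles with $|y|\le v$. The constraints are linear, so the load constraints have multipliers $\pi\ge0$, and the claim is the Karush–Kuhn–Tucker condition.

Since $\chi(z)=\min\{z_1^2/2+\theta z_2: z_1+z_2=z,\ z_1,z_2\ge0\}$, this is a convex quadratic program. It can be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan 1980). Given $y$, the prices solve a system of linear inequalities. ∎

We usually take $v$ to be a rational minimizer over $\mathcal V$ of $\sum_r\Phi_r(v_r)$, where each $\Phi_r$ is convex, strictly increasing, and piecewise linear or quadratic. Then $|y|\le v$ forces $|y|=v$. There are also subgradients $\sigma_r$ of $\Phi_r$ at $v_r$ such that $v$ minimizes $\sigma\cdot v'$ over $v'\in\mathcal V$. With $P_i=\min_{b\in\mathcal A_i}\sigma(b)$, it follows that

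$$\sigma(b)=P_i\ \text{ whenever } y_i(b)>0,\qquad\sum_iP_i=\sigma\cdot v.\tag{5}$$

**Proposition 3.** *Let $v$ be such a minimizer, and let $w_r\ge0$ be rational. Take $(y,\pi)$ from Lemma 4 with $W(b)=w(b)$. Suppose that non-decreasing functions $f_r\ge\ell_r$ and numbers $\lambda_r$ satisfy*

$$xf_r(x)-v_rf_r(x+1)+s\,\Delta f_r(x)\ \ge\ c_r(x)-\lambda_r+w_rs\tag{6}$$

*for all integers $x\ge0$ and all $0\le s\le\theta x$, where $f_r(0)=0$. Under the taxes $\tau_r=f_r-\ell_r+\pi_r$, every coarse correlated equilibrium has expected social cost at most*

$$\Lambda=\sum_r\lambda_r-\sum_{i,b}w(b)\,y_i(b)\min\{y_i(b),\theta\}.$$

*Proof.* Fix an allocation $a$ with loads $x_r$, and put

$$\mathrm{Reg}(a)=\sum_i\big[C_i(a)-\mathbb E_{b\sim y_i}C_i(b,a_{-i})\big].$$

A deviating agent faces load $x_r$ on a resource she already uses, and load $x_r+1$ on any other. Hence

$$\mathrm{Reg}(a)=\sum_r\Big[x_rf_r(x_r)-v_rf_r(x_r+1)+\Delta f_r(x_r)\sum_{i:\,r\in a_i}\Pr_{b\sim y_i}[r\in b]\Big]+\sum_i\big[\pi(a_i)-\mathbb E_{b\sim y_i}\pi(b)\big].$$

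The inner sum is at least $s_r=\sum_{i:\,r\in a_i}\min\{y_i(a_i),\theta\}$, and $s_r\le\theta x_r$. Using $\Delta f_r\ge0$ and (6),

$$\mathrm{Reg}(a)\ge\mathrm{SC}(a)-\sum_r\lambda_r+\sum_i\Big[\pi(a_i)+w(a_i)\min\{y_i(a_i),\theta\}-\mathbb E_{b\sim y_i}\pi(b)\Big].$$

By Lemma 4, the $i$-th bracket is at least $\mathbb E_{b\sim y_i}[w(b)\min\{y_i(b),\theta\}]$, whatever $a_i$ is. So $\mathrm{Reg}(a)\ge\mathrm{SC}(a)-\Lambda$. The expectation of $\mathrm{Reg}$ at a coarse correlated equilibrium is at most zero. ∎

### 3.2 Doubling costs

Given a doubling cost and $v\ge0$, let $Z_{x,t}$ be the sum of independent variables $\mathrm{Bin}(x,t)$ and $\mathrm{Poi}((1-t)v)$. For $x\ge1$, define

$$f^v(x)=\int_0^1\mathbb E\,\Delta c(Z_{x-1,t})\,dt.$$

This is the taxed cost of Paccagnan and Gairing, written in the integral form familiar from Stein's method (Barbour 1988). Part (i) of the next lemma is theirs. Both parts are proved in Appendix A.2.

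**Lemma 5.** *Let $\ell$ be $K$-doubling and satisfy Assumption 1.*

*(i) $f^v$ is non-decreasing, $f^v\ge\ell$, and $xf^v(x)-vf^v(x+1)=c(x)-p(v)$ for all $x\ge0$.*

*(ii) For every $\varepsilon_0>0$ there are rational $V\ge1$ and $w_0\in(0,\varepsilon_0]$, depending only on $K$ and $\varepsilon_0$, with the following property. If $p(v)>(1+\varepsilon_0)\bar c(v)$, then $v\le V$ and $\Delta f^v(x)\ge w_0\ell(1)$ for $1\le x\le8V$.*

*Proof of Theorem 2(a).* Let $v$ minimize $\sum_r\bar c_r(v_r)$ over $\mathcal V$. This is a linear program, and its value $\mathrm{LP}$ is at most $\mathrm{OPT}$. We have $p_r\le\rho\,\bar c_r$ at the integers, and hence everywhere, because $p_r$ is convex.

Put $\varepsilon_0=(\rho-1)/3$. Mark some resources, so that

$$p_r(v_r)>(1+\varepsilon_0)\bar c_r(v_r)\ \text{ if $r$ is marked},\qquad p_r(v_r)\le(\rho-\varepsilon_0)\bar c_r(v_r)\ \text{ otherwise}.$$

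The two ranges overlap, so an approximate value of $p_r(v_r)$ is enough to decide. Take $V$ and $w_0$ from Lemma 5. Set $w_r=w_0\ell_r(1)$ on marked resources and $w_r=0$ on the others. For $\theta\in(0,1]$ to be chosen, let

$$f_r(x)=f_r^{v_r}(x)+\frac{\theta w_r}{4V}\,x,\qquad\lambda_r=p_r(v_r)+\frac{\theta w_rv_r}2.$$

*Verification of (6).* For unmarked resources, (6) follows from Lemma 5(i). For marked ones, $v_r\le V$, so the linear term adds

$$\frac{\theta w_r}{4V}(x^2-v_rx-v_r)\ \ge\ \theta w_r\Big(\frac{x^2}{8V}-\frac{v_r}2\Big)$$

to $xf_r(x)-v_rf_r(x+1)$. If $x\le8V$, then $s\Delta f_r(x)\ge w_rs$ by Lemma 5(ii). If $x>8V$, then $\theta w_rx^2/(8V)\ge w_rs$. Either way, (6) holds.

*Bound on $\Lambda$.* For $z\ge0$ we have $z\min\{z,\theta\}\ge\theta z-\theta^2/4$. Apply this to the strategies in the support of $y$. By Lemma 1(ii) and (5), each such strategy of agent $i$ has $w(b)\le w_0\sigma(b)=w_0P_i$, and $\sum_iP_i\le2K\cdot\mathrm{LP}$. Each support has at most $q$ elements, so

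$$\Lambda\le\sum_r\Big[p_r(v_r)-\frac{\theta w_rv_r}2\Big]+\frac{\theta^2qw_0K}2\,\mathrm{LP}.$$

Take $C\ge2KV^{D-1}$ with $KC$ rational. On a marked resource, convexity and Lemma 1(i) give $\bar c_r(v_r)\le v_r\bar c_r(V)/V\le C\ell_r(1)v_r$. Its bracket is therefore at most $(\rho-\theta w_0/(2C))\,\bar c_r(v_r)$. The same bound holds on unmarked resources, because $w_0\le\varepsilon_0$. Choosing $\theta=1/(2KCq)$ gives

$$\Lambda\le\Big(\rho-\frac{w_0}{8KC^2q}\Big)\mathrm{OPT}.$$

*Running time.* Only the values of $f_r^{v_r}$ may be irrational. If $v_r=0$, they equal those of $\ell_r$. Otherwise they follow from $p_r(v_r)$ by the recursion in Lemma 5(i), which loses polynomially many bits up to load $N$. Since $c_r$ grows polynomially, polynomially many terms of the series for $p_r(v_r)$ give polynomially many bits.

Rounding each tax up by at most $\zeta$ changes $\mathrm{Reg}(a)$ by at most $2N|\mathcal R|\zeta$, while $\mathrm{OPT}\ge\min_r\ell_r(1)$. So the theorem holds with $\gamma=w_0/(16KC^2)$. ∎

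### 3.3 Affine costs

We prove the upper bound in Theorem 3(a). In this subsection, $\rho=2-1/q$ and $\ell_r(x)=\alpha_rx+\beta_r$. Splitting a resource into two that are always used together, we may assume that exactly one of $\alpha_r,\beta_r$ is positive.

Let $v$ minimize $\sum_r[\alpha_r(\rho v_r^2/2+v_r)+\rho\beta_rv_r]$ over $\mathcal V$, so that $\sigma_r=\alpha_r(\rho v_r+1)+\rho\beta_r$. Condition (6) holds with equality for

$$\theta=1,\qquad w_r=\alpha_r,\qquad f_r(x)=\ell_r(x)+\alpha_rv_r,\qquad\lambda_r=\alpha_r(v_r^2+v_r)+\beta_rv_r.$$

The taxes $\alpha_rv_r+\pi_r$ are flat, and Proposition 3 gives $\Lambda=\sum_r\lambda_r-\sum_{i,b}\alpha(b)y_i(b)^2$.

*Step 1: charging the saving to resources.* Define the concave function

$$g(z)=2\sqrt z-1\quad(q\ge3),\qquad g(z)=z-\tfrac14(z-1)^2\quad(q=2).$$

For a probability vector $(y_1,\dots,y_q)$ and $z_1,\dots,z_q\ge0$,

$$q\sum_jz_jy_j^2\ \ge\ \sum_jy_j\,g(z_j).\tag{7}$$

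For $q\ge3$, the left side is at least $(\sum_jy_j\sqrt{z_j})^2$ by Cauchy–Schwarz, and we use $t^2\ge2t-1$. For $q=2$, the difference of the two sides equals $\sum_jy_j\big(2y_j-1+(z_j-1)/2\big)^2$.

Put $z_r=(\rho+1)\alpha_r/\sigma_r$. By (5), for $b$ in the support of $y_i$, the number $(\rho+1)\alpha(b)/P_i$ is the $\sigma$-weighted average of $z_r$ over $r\in b$. Apply (7) to these numbers, and then use the concavity of $g$. This gives

$$\sum_{i,b}\alpha(b)y_i(b)^2\ \ge\ \frac1{q(\rho+1)}\sum_rv_r\sigma_rg(z_r).$$

Let $x$ be the load vector of an optimal allocation. Since $\sigma\cdot(x-v)\ge0$, it suffices to prove, for every resource,

$$\lambda_r-\frac{v_r\sigma_rg(z_r)}{q(\rho+1)}+\sigma_r(x_r-v_r)\ \le\ \rho\,c_r(x_r).\tag{8}$$

*Step 2: a single resource.* Drop the index, and put $\omega=\rho/(\rho+1)\le2/3$. If $\alpha=0$, then $g(z)=g(0)\ge-1$, and (8) follows from $1+\omega/q\le\rho$.

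Otherwise, normalize $\alpha=1$ and put $u=1/z=1+\omega(v-1)$. Inequality (8) becomes $ve/q\le S$, where

$$e=1-u\,g(1/u),\qquad S=\rho x^2-x+(\rho-1)v^2-\rho vx+v/q.$$

Here $e=(1-\sqrt u)^2\le(u-1)^2/u$ for $q\ge3$, and $e=(u-1)^2/(4u)$ for $q=2$. Since $u\ge\omega v$,

$$\frac{ve}q\le\frac29(v-1)^2\quad(q\ge3),\qquad\frac{ve}q\le\frac3{40}(v-1)^2\quad(q=2).\tag{9}$$

If $x\ge1$, then

$$S=(\rho-1)(v-1)^2-\rho(v-1)(x-1)+\rho(x-1)^2+(\rho-1)(x-1)\ \ge\ \Big(\frac{3\rho}4-1\Big)(v-1)^2.$$

The last coefficient is at least $1/4$ for $q\ge3$ and equals $1/8$ for $q=2$, so (9) suffices.

If $x=0$, then $S=(\rho-1)v^2+v/q$. For $v\ge1$ this is at least $(v-1)^2/2$, and (9) again suffices. For $v\le1$ we have $1/3\le u\le1$, so $e\le1$ and $ve/q\le S$.

Thus $\Lambda\le(2-1/q)\,\mathrm{OPT}$. ∎

### 3.4 Polynomial costs

We prove the upper bound in Theorem 3(b). Let $\Phi(v)=\sum_rc_r(v_r)$, where the polynomials are evaluated at real arguments. Compute a rational $v\in\mathcal V$ such that $\sigma=\nabla\Phi(v)$ satisfies

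$$\sigma\cdot v-\sum_iP_i\le\eta,\qquad\text{where } P_i=\min_{b\in\mathcal A_i}\sigma(b).\tag{10}$$

The ellipsoid method does this in time polynomial in the input size and $\log(1/\eta)$. Indeed, the second derivatives of $\Phi$ along segments in $\mathcal V$ are bounded by some $C\ge\eta$ of polynomial bit length. If (10) fails, a step towards the minimizer of the linear function $\sigma$ lowers $\Phi$ by at least $\eta^2/(2C)$. So every sufficiently accurate minimizer satisfies (10). By convexity, (10) also gives $\Phi(v)\le\mathrm{OPT}+\eta$.

Apply Lemma 4 with $W\equiv1$ and $\theta=1$. Call $b\in\mathcal A_i$ *cheap* if it minimizes $\pi$ over $\mathcal A_i$. If $b$ is cheap and $b^*$ maximizes $y_i$, then

$$y_i(b)\ge y_i(b^*)+\pi(b^*)-\pi(b)\ge1/q.$$

Let $a$ consist of cheap strategies, and let $x$ be its load vector. Then $x\le q|y|\le qv$, and

$$\sigma\cdot(x-v)\le\sum_i\big(\sigma(a_i)-P_i\big)\le q\sum_{i,b}y_i(b)\big(\sigma(b)-P_i\big)\le q\eta.$$

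For $0\le j\le d$ and $0\le x_r\le qv_r$,

$$x_r^{j+1}\le q^d\Big[v_r^{j+1}+\frac{j+1}{d+1}\,v_r^j(x_r-v_r)\Big],$$

because the left side is convex in $x_r$ and the inequality holds at both endpoints. Summing with the coefficients of the costs gives

$$\mathrm{SC}(a)\le q^d\Big[\Phi(v)+\frac{\sigma\cdot(x-v)}{d+1}\Big]\le q^d\big(\mathrm{OPT}+(q+1)\eta\big).$$

Now levy the flat taxes $M\pi_r$. Let $B=\sum_rc_r(N)$, which bounds every untaxed cost. Let $\delta>0$ be such that each strategy that is not cheap has a price at least $\delta$ above its agent's cheap ones.

An agent can always deviate to a cheap strategy. So, at a coarse correlated equilibrium, she plays another strategy with probability at most $B/(M\delta)$. Such events add at most $NB^2/(M\delta)$ to the expected social cost. Suitable $M$ and $1/\eta$ of polynomial bit length give the ratio $q^d+\varepsilon$. ∎

For degree-$d$ polynomials, $\sup_\ell\rho_\ell=\mathcal B(d+1)$ (Paccagnan and Gairing 2021). The better of Theorems 2(a) and 3(b) therefore attains $U+\varepsilon$, which completes Corollary 1.

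### 3.5 Comparison with other taxes and with centralized algorithms

**Other taxes.** Take $h=kq$ agents on $q$ parallel links with cost $\ell$, so that $\mathrm{OPT}=qc(k)$. Under any taxes the agents remain symmetric. Hence there is a mixed equilibrium in which they all use the same distribution $(\mu_1,\dots,\mu_q)$ (Nash 1951).

The function $\mu\mapsto\mathbb E\,c(\mathrm{Bin}(h,\mu))$ has second derivative $h(h-1)\,\mathbb E\,\Delta^2c(\mathrm{Bin}(h-2,\mu))\ge0$. The price of anarchy is therefore at least

$$\frac{\mathbb E\,c(\mathrm{Bin}(kq,1/q))}{c(k)}.$$

For a doubling cost and $k$ attaining $\rho_\ell$, this is $\rho_\ell-O(1/q)$, by (4) and Lemma 2 with $\xi=1/h$. For $k=1$ and $\ell(x)=x$, it equals $2-1/q$. For $k=1$ and $\ell(x)=x^d$, it is at least $q^{d+1}q^{-q}$. This proves Theorem 2(b) and completes Theorem 3.

**Centralized algorithms.** Consider $q$ identical machines with $\ell(x)=x$, and let $n_t$ agents need type $t$. Form a multigraph on the agents with one clique for each type. The social cost is $\sum_tn_t^2$ minus twice the number of edges cut by the assignment. Also, $\sum_tn_t^2\le q\,\mathrm{OPT}$ by Cauchy–Schwarz.

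The Max-$q$-Cut algorithm of Frieze and Jerrum (1997) has expected ratio $\vartheta_q=1-1/q+(2-o(1))\ln q/q^2$. The expected social cost of its output is thus at most

$$\mathrm{OPT}+(1-\vartheta_q)\sum_tn_t^2\ \le\ \Big(2-(2-o(1))\frac{\ln q}q\Big)\mathrm{OPT}.$$

Parallel links belong to this class, so taxes cannot go below $2-1/q$ on it. This completes Corollary 2.

## 4. Discussion and Conclusions

The growth of the resource cost decides how many strategies the Poisson barrier needs. Two suffice when the cost is not doubling. For a non-constant doubling cost, hardness within $\varepsilon$ of $\rho_\ell$ needs $\Omega(1/\varepsilon)$ strategies unless P = NP. Under the Unique Games Conjecture, $O(\varepsilon^{-1}\ln(1/\varepsilon))$ strategies suffice.

Some questions remain. For general $q$-strategy games with doubling costs, a factor $\ln q$ separates the second-order terms in our hardness and algorithmic bounds. Corollary 2 closes this gap only for linear costs on identical machines. Beyond affine costs, we do not know whether taxes can attain the binomial ratio of Section 3.5 exactly. Finally, our lower bounds on taxes rely on mixed equilibria, so better guarantees may be possible for pure ones.

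## A. Appendix

### A.1 Additional material for Section 2

*Proof of Lemma 1.* The inequality $\bar c(2v)\le2K\bar c(v)$ holds at the integers. It extends to all $v\ge0$, because between consecutive integers the left side is convex and the right side is affine. Iterating it $\lceil\log_2t\rceil$ times gives (i).

For (ii), the smallest slope of $\bar c$ is $\ell(1)$, and $\sigma v\le\bar c(2v)-\bar c(v)$.

For (iii), let $P\sim\mathrm{Poi}(v)$. When $P>v$, parts (ii) and (i) give

$$c(P)-\bar c(v)\le(P-v)\frac{2Kc(P)}P\le4K^2\,\frac{P-v}v\Big(\frac Pv\Big)^D\bar c(v).$$

We have $\mathbb E((P-v)/v)^2=1/v$. For $v\ge1$ and every positive integer $n$, we also have $\mathbb E(P/v)^n\le\mathcal B(n)$. The Cauchy–Schwarz inequality now gives (iii). ∎

*Proof of Lemma 2.* Let $J=\lfloor h^{1/4}\rfloor$. Newton's formula with remainder reads

$$c(z)=\sum_{j<J}\Delta^jc(0)\tbinom zj+\sum_{x=0}^{z-J}\tbinom{z-1-x}{J-1}\Delta^Jc(x).$$

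Since $|\Delta^jc(x)|\le2^jc(x+j)$, the remainder has absolute value at most $2^Jc(h)\binom zJ$ for $z\le h$. Also, $p(\lambda)=\sum_{j\ge0}\Delta^jc(0)\lambda^j/j!$. Hence

$$|\mathbb E\,c(Z)-p(\lambda)|\le\xi\sum_{j\ge1}j^2c(j)\frac{(2\lambda_0)^j}{j!}+(1+J^2)\,c(h)\frac{(2\lambda_0)^J}{J!}+\sum_{j\ge J}c(j)\frac{(2\lambda_0)^j}{j!}.$$

By Lemma 1(i), $c$ grows polynomially. So the first series converges, and the other two terms decay faster than any power of $h$. As $\xi\ge1/h$, the total is $O(\xi)$. ∎

### A.2 Additional material for Section 3

*Proof of Lemma 5.* (i) Polynomial growth of $c$ allows us to differentiate term by term:

$$\frac d{dt}\mathbb E\,c(Z_{x,t})=x\,\mathbb E\,\Delta c(Z_{x-1,t})-v\,\mathbb E\,\Delta c(Z_{x,t}).$$

Integrating over $[0,1]$ gives the recursion. At $v=0$ the recursion gives $f^0=\ell$. Since $\Delta c$ is non-decreasing, $f^v\ge f^0$. Finally,

$$\Delta f^v(x)=\int_0^1t\,\mathbb E\,\Delta^2c(Z_{x-1,t})\,dt\ \ge\ \int_0^1t(1-t)^{x-1}p''\big((1-t)v\big)\,dt\ \ge\ 0.\tag{11}$$

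The first inequality keeps only the event that the binomial part is zero. It is an equality for $x=1$.

(ii) Normalize $\ell(1)=1$. Take a rational $V\ge\max\{1,(C_K/\varepsilon_0)^2\}$. By Lemma 1(iii), the hypothesis forces $0<v\le V$. The recursion at $x=0$ and $x=1$, together with $\bar c(v)\ge v$, gives

$$\Delta f^v(1)=\frac{p(v)-v}{v^2}\ge\frac{\varepsilon_0}V.$$

On $[0,V]$ we have $p''\le\mathbb E\,c(\mathrm{Poi}(V)+2)\le C_1$, where $C_1$ depends only on $K$ and $V$. Let $\zeta=\min\{1/2,\ \varepsilon_0/(2VC_1)\}$.

For $x=1$, the range $t>1-\zeta$ contributes at most $\varepsilon_0/(2V)$ to (11). So the range $t\le1-\zeta$ contributes at least that much, and on this range $(1-t)^{x-1}\ge\zeta^{x-1}$. Hence $\Delta f^v(x)\ge\zeta^{x-1}\varepsilon_0/(2V)$ for all $x\ge1$. Any positive rational $w_0\le\zeta^{8V}\varepsilon_0/(2V)$ has the required property. ∎
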